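# Can Collaboration Disentangle Personalized from Spurious Information? Sharp Thresholds in Federated Invariant Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized invariant learning tries to keep what is specific to a client and discard what is specific to its training contexts. Tang, Guo and Zhang identify the entanglement of these two kinds of information as the main obstacle. We ask whether collaboration can remove it, given unlimited clients and unlimited data in each context. Suppose that each client draws $k$ training contexts from its own unknown distribution on at most $M$ contexts. For $k\ll\sqrt M$, the minimax regret under squared loss is $(1-o(1))(1+\sqrt k)^{-2}$, even under exact personalized invariance. It is attained by regularizing toward the global model with weight $\beta=\sqrt k$. For $\sqrt M\ll k\ll M$, it falls to $k^{-1}\exp(-(1+o(1))k^2/2M)$. More generally, the training data of the federation approximately determine the joint law of the training contexts and $\Theta(k^2/M)$ test contexts, and no more. This is the square of what sample amplification achieves. Finally, for equally likely contexts, the threshold for auditing invariance on all of a client's contexts is $k\asymp M^{3/4}$.

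## 1 Introduction

Federated learning lets many data holders train models together, and personalized federated learning adapts these models to each holder. Tang, Guo and Zhang [1] observed that this adaptation can damage out-of-distribution (OOD) generalization. A correlation found on one client may be a lasting property of that client, or an accident of the few contexts in which its data were collected. Their remedy combines a local invariance penalty with a pull of strength $\beta$ toward a global invariant model.

Their OOD guarantee has two cases. A client with enough contexts recovers its personalized invariant predictor, and any other client falls back on global invariance. Both cases require a suitable $\beta$, and in both the federation contributes only one global model.

A large federation might be expected to contribute much more. From many clients it could learn which correlations tend to persist, and thus learn the best personalization rule. The difficulty is that the performance of a rule involves $k$ training contexts and a test context from the same client. No client holds more than $k$ contexts, and adding clients does not change this.

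We determine how much this limitation costs. The contributions are as follows.

- We find the minimax regret under unlimited collaboration, with the sharp constant for $k\ll\sqrt M$ and the sharp exponent for $\sqrt M\ll k\ll M$ (Theorem 1). In the first regime the objective of [1], with $\beta=\sqrt k$ and no invariance penalty, is asymptotically minimax among all federated algorithms.
- We give a signed validation procedure for rules trained on all $k$ contexts. Its bias is exponentially small above the threshold (Theorem 2).
- We show that the number of test contexts to which a federation can extrapolate is $\Theta(k^2/M)$ in every regime (Theorem 3). We also locate the threshold $M^{3/4}$ for auditing personalized invariance (Theorem 4).

## 2 Related work

### 2.1 Personalized Federated Learning and Invariance

Proximal personalization is used in pFedMe [2] and Ditto [3], and Chen et al. [4] study minimax rates without context shift. Guarantees for invariant learning count environments under structural models [5, 6, 7], as does the guarantee in [1]. We assume no structural model and let the federation learn whatever structure its population has. The usual validation method holds out a context [8], so it evaluates a rule trained on $k-1$ contexts.

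### 2.2 Extrapolation from Grouped Samples

Robbins [9] observed that the binomial Bayes rule needs one more moment of the prior than the data identify. Li and Yang [10] recently studied the resulting identification regret for binomial data, which corresponds to a pool of two contexts. The constant $(1+\sqrt k)^{-2}$ and the beta prior behind it come from Hodges and Lehmann [11], who compare an estimator with the true parameter. We show that the same constant survives when the learner has infinitely many other clients and the benchmark knows only their population.

Sample amplification [12, 13] turns $k$ draws from a distribution with support size $M$ into $k+\Theta(k/\sqrt M)$ approximate draws. This is optimal for procedures that output a sample. Feldman et al. [14] use amplification to estimate probabilities of data-dependent events. In particular, it is already known that $k\gg\sqrt M$ suffices for one extra draw, with error $O(\sqrt M/k)$. We make this error exponentially small, square the number of extra draws, and prove a matching limit for all methods.

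For a pool of two contexts, Bogdanov et al. [15] show that equal laws of $k$ draws force the laws of $n$ draws to be $O(n^{3/2})\exp(-\Omega(k^2/n))$-close. Theorem 3 treats every support size, in an arbitrarily large pool.

Our proofs borrow several ideas. The lower bounds use secret sharing [16, 17] and a variant of Špalek's dual polynomial for OR [18]. The upper bounds use Richardson extrapolation, approximate inclusion–exclusion [19], and a spherical version of the random-walk approximation of $t^n$ [20]. The scale $\sqrt{nM}$ in Lemma 2 also occurs in quantum state preparation [21].

## 3 Problem formulation

**Notations.** A context $e$ is a distribution of $(X,Y)$, and $\mathcal R(f;e)$ is the risk of $f$ on it. Contexts belong to a finite pool $\mathcal E$ of arbitrary size. Throughout, $k\ge1$ and $M\ge2$, and
$$(n)_j=n(n-1)\cdots(n-j+1),\qquad \Lambda=\frac{k^2}{k+M}.$$
The letters $c,C$ denote positive absolute constants, and $a\ll b$ means $a/b\to0$.

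### 3.1 Invariant Learning

Call a predictor $f$ *invariant on* $e$ if $\mathbb E^e[Y\mid f(X)]=f(X)$. If this holds on the set $\mathcal E^i_{all}$ of all possible contexts of client $i$, then $f$ is a personalized invariant representation in the sense of [1], with the identity as its classifier.

For training contexts $e_1,\dots,e_k$ and a global model $\nu$, the dual-regularized objective of [1] is
$$\min_f\ \sum_{j=1}^k\Big(\mathcal R(f;e_j)+\lambda\,\big|\partial_w\mathcal R(wf;e_j)|_{w=1}\big|^2\Big)+\beta\|f-\nu\|^2.\tag{1}$$
We use the $L^2$ norm of the input distribution. For linear models with whitened features this is the parameter norm.

### 3.2 Entanglement under Unlimited Collaboration

We turn the two levels of heterogeneity in [1] into a sampling model.

**Assumption 1.**

1. *Client level.* Client $i$ is a distribution $\mu_i$ on $\mathcal E$ whose support $\mathcal E^i_{all}$ has at most $M$ elements. Clients are drawn independently from an unknown *population* $\Pi$.
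2. *Context level.* The training and test contexts of client $i$ are independent draws from $\mu_i$. The client observes its $k$ training contexts exactly.

For $\mathbf e=(e_1,\dots,e_n)$, put $\mu^n(\mathbf e)=\prod_j\mu(e_j)$ and $P_n=\mathbb E_\Pi\,\mu^n$. A *learner* knows the pool, the law $P_k$, and the training contexts of the client it serves. It can simulate any number of other clients, so our lower bounds apply to every federated algorithm. Knowing $P_k$ is equivalent to knowing $\mathbb E_\Pi\,p(\mu)$ for every polynomial $p$ of degree at most $k$.

For the rest of this section, the loss is squared error and all contexts share one input distribution. Put
$$f_e=\mathbb E^e[Y\mid X],\qquad f_\mu=\sum_e\mu(e)f_e,\qquad \nu=\mathbb E_\Pi f_\mu.$$
Then $f_e$ splits into a global part $\nu$, a personalized part $f_\mu-\nu$, and a spurious part $f_e-f_\mu$. We normalize by requiring $\mathbb E\|f_e-\nu\|^2\le1$.

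If $\Pi$ were known, the best rule for a fresh test context would be $f^{\rm or}=\mathbb E_\Pi[f_\mu\mid e_1,\dots,e_k]$. The excess test risk of a learner $\hat f$ over this rule is $\mathbb E\|\hat f-f^{\rm or}\|^2$. The cost of entanglement is therefore
$$\mathrm{Reg}(k,M)=\sup_{\mathcal E}\ \inf_{\hat f}\ \sup_\Pi\ \mathbb E\|\hat f-f^{\rm or}\|^2.$$

**Theorem 1 (Cost of entanglement).**

1. The minimizer of (1) with $\lambda=0$ and $\beta=\sqrt k$ has regret at most $(1+\sqrt k)^{-2}$.
2. For every integer $0\le m<k/2$,
$$\mathrm{Reg}(k,M)\le\frac{\prod_{i=1}^m2i(2i+M-1)}{(k)_{2m+1}}.$$
3. For $k<M$,
$$\mathrm{Reg}(k,M)\ge\frac1{(1+\sqrt k)^2}\prod_{j=1}^k\Big(1-\frac jM\Big).$$
This holds even if every $f_\mu$ is required to be invariant on all contexts of its client.

**Corollary 1.** We have
$$\mathrm{Reg}(k,M)=\begin{cases}(1-o(1))\,(1+\sqrt k)^{-2},&k\ll\sqrt M,\\[2pt] k^{-1}\exp\big(-(1+o(1))\,k^2/2M\big),&\sqrt M\ll k\ll M.\end{cases}$$
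For all $k$ and $M$,
$$\frac ck\exp(-C\Lambda)\le\mathrm{Reg}(k,M)\le\frac Ck\exp(-c\Lambda).$$

Below the threshold, the global model is all that a minimax learner needs from the federation. No invariance penalty or tuning scheme improves the leading constant. Above the threshold, the federation can nearly reproduce the best rule, although each client may have seen only a vanishing fraction of its contexts.

The choice $\beta=\sqrt k$ agrees with the empirical remark in [1] that clients with fewer contexts should use a smaller $\beta$. With one context per client, as in the experiments of [1], the minimax regret lies between $(1-1/M)/4$ and $1/4$. All proofs are in the Appendix.

## 4 Signed validation framework

From now on the loss is arbitrary, and the input distribution may change with the context. A *rule* $A$ maps $k$ contexts to a predictor. Given a test loss $L(f;e)\in[0,1]$, define
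$$\mathrm{Risk}(A)=\mathbb E\,L(A(e_1,\dots,e_k);e_{k+1}).$$
For example, $A$ may solve (1) for given $(\lambda,\beta)$, with $\nu$ trained on a separate group of clients.

### 4.1 Algorithm Design

A client can imitate $k+1$ contexts by duplicating one of its own. The imitation contains slightly too many repeats. We measure the effect of adding further duplicates and extrapolate back to none.

**Algorithm 1: Signed validation.**

*Input:* a finite set $\mathcal A$ of rules, $N$ clients, and an order $1\le m\le(k+1)/2$.

1. For each $j=1,\dots,m$, client $i$ takes $e_1,\dots,e_{k+1-j}$, adds a second copy of $e_1,\dots,e_j$, and shuffles these $k+1$ contexts uniformly.
2. It trains each $A\in\mathcal A$ on the first $k$ entries and records the loss $L_{ij}(A)$ on the last.
3. It uploads $s_i(A)=\sum_{j=1}^m(-1)^{j+1}\binom mjL_{ij}(A)$.
4. The server returns a minimizer $\hat A$ of $\sum_is_i(A)$.

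### 4.2 Theoretical analysis

Define
$$a_m(n)=\frac{\prod_{i=1}^m2i(2i+M-3)}{(n)_{2m}}.$$
If $n\ge k\ge4m$, each factor in the numerator is at most $2m(k+M)$ and each factor in the denominator is at least $k/2$. In that case
$$a_m(n)\le(8m/\Lambda)^m.\tag{2}$$

**Theorem 2 (Validation).** For every rule, $|\mathbb Es_i(A)-\mathrm{Risk}(A)|\le\frac12\sqrt{a_m(k+1)}$. With probability at least $1-\delta$,
$$\mathrm{Risk}(\hat A)\le\min_{A\in\mathcal A}\mathrm{Risk}(A)+\sqrt{a_m(k+1)}+2^m\sqrt{\frac{2\log(2|\mathcal A|/\delta)}N}.$$

For example, take $m=\lceil\log(1/\varepsilon)\rceil$. If $\Lambda\ge60m$, then $O(\varepsilon^{-4}\log(2|\mathcal A|/\delta))$ clients give excess risk $O(\varepsilon)$.

OOD performance is often judged on several test contexts together. Let
$$\Delta(k,r,M)=\sup\big\{\mathrm{TV}(P_{k+r},P'_{k+r}):P_k=P'_k\big\},$$
where the supremum is over pools and pairs of populations satisfying Assumption 1. This is the largest ambiguity that the training data leave in the mean of a $[0,1]$-valued function of the training contexts and $r\ge1$ test contexts.

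**Theorem 3 (Extrapolation to test contexts).**

1. If $r\le ck^2/M$, then $\Delta(k,r,M)\le C\exp\big(-ck^2/(k+r+M)\big)$.
2. For every $r$, $\Delta(k,r,M)\ge1-Ck^2/(Mr)$.

The guarantee sought in [1] is invariance on all of $\mathcal E^i_{all}$. To ask whether this can be checked, we exclude arbitrarily rare contexts by taking each $\mu$ uniform on its support. Let $I_A(\Pi)$ be the probability that $A(e_1,\dots,e_k)$ is invariant on every context of the client. Let $\Gamma(k,M)$ be the supremum of $|I_A(\Pi)-I_A(\Pi')|$ over pools, rules, and pairs of such populations with $P_k=P'_k$.

**Theorem 4 (Auditing personalized invariance).** As $M\to\infty$, we have $\Gamma(k,M)\to0$ if $k\gg M^{3/4}$, and $\Gamma(k,M)\to1$ if $k\ll M^{3/4}$.

**Remark 1.** For $M^{1/2}\ll k\ll M^{3/4}$, a federation can estimate the average OOD risk of every rule. Yet for some rules it cannot tell whether almost all clients or almost none obtain a personalized invariant predictor.

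## 5 An example

Fix a prime $q\ge M>k$. In context $(j,y)\in[M]\times\mathbb F_q$, the input consists of a background $j$ and a uniform color $Z\in\mathbb F_q$. The label is $Y=Z+y$.

For $u\in\{0,1\}$, a client of population $\Pi_u$ has a polynomial $p(z)=uz^k+\cdots$ with uniform lower coefficients. Its contexts $(j,p(j))$, $j\in[M]$, are equally likely. This is Shamir's scheme [16]. Any $k$ values of $p$ are independent and uniform, so the two populations have the same $P_k$.

If $k\ll\sqrt M$, the training backgrounds $j_1,\dots,j_k$ are distinct with high probability. Consider the rule that interpolates a polynomial $\hat p$ of degree less than $k$ and predicts $Z+\hat p(j)$.

- Under $\Pi_0$, we have $\hat p=p$. The predictor is exact, and hence invariant, on all contexts of the client.
- Under $\Pi_1$, we have $p-\hat p=\prod_l(z-j_l)$. The predictor is always wrong on every unseen context.

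The same fitted correlation is personalized in one population and spurious in the other, and no number of clients distinguishes them.

## 6 Conclusion

Collaboration can undo the entanglement once each client has drawn many more than $\sqrt M$ contexts. With many fewer, proximal personalization is asymptotically minimax. The extrapolation range is $\Theta(k^2/M)$, and the threshold for auditing invariance on all contexts is $M^{3/4}$.

These results assume independent, exactly observed contexts. The lower bounds use constructed populations, and Theorem 4 uses a constructed rule, so they do not exclude better results under structural assumptions. Only Theorem 2 bounds the number of clients required. The other results describe the limit of unlimited collaboration.

## A Appendix

### A.1 An identity for duplicated contexts

Fix $\mu$ with support size $D+1\le M$, and let $\mathbf e\sim\mu^n$. On the support, define $\kappa(a,b)=1-\mathbf 1[a=b]/\mu(a)$. For a Hilbert-valued function $g$ with $\mathbb E_\mu g=0$, put
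$$U_m=\operatorname*{Avg}_\pi\prod_{i=1}^m\kappa(e_{\pi(2i-1)},e_{\pi(2i)}),\qquad U^g_m=\operatorname*{Avg}_\pi\ g(e_{\pi(2m+1)})\prod_{i=1}^m\kappa(e_{\pi(2i-1)},e_{\pi(2i)}).$$
The averages are over permutations of $[n]$, with $n\ge2m$ and $n\ge2m+1$ respectively.

**Lemma 1.**
$$\mathbb EU_m^2=\frac{\prod_{i=1}^m2i(2i+D-2)}{(n)_{2m}},\qquad \mathbb E\|U_m^g\|^2=\mathbb E_\mu\|g\|^2\,\frac{\prod_{i=1}^m2i(2i+D)}{(n)_{2m+1}}.$$

*Proof.* Let $\varphi_1,\dots,\varphi_D$ be an orthonormal basis of the mean-zero functions in $L^2(\mu)$. Then $\kappa(a,b)=-\sum_l\varphi_l(a)\varphi_l(b)$.

Send the monomial $z^\alpha=z_{l_1}\cdots z_{l_d}$ to
$$W_\alpha=\operatorname*{Avg}_\pi\ \varphi_{l_1}(e_{\pi(1)})\cdots\varphi_{l_d}(e_{\pi(d)}).$$
Two such products have inner product $1$ if they put the same basis functions in the same positions, and $0$ otherwise. Hence $\mathbb EW_\alpha W_{\alpha'}=\mathbf 1[\alpha=\alpha']\,\alpha!/(n)_d$. By linearity, a homogeneous polynomial $p$ of degree $d$ is sent to a variable with second moment $p(\partial)p/(n)_d$.

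The variable $U_m$ is the image of $(-|z|^2)^m$. For scalar $g=\sum_lg_l\varphi_l$, the variable $U_m^g$ is the image of $(-|z|^2)^m\sum_lg_lz_l$. If $h$ is homogeneous of degree $\ell\in\{0,1\}$, then
$$\nabla^2(|z|^{2i}h)=2i(2i+D-2+2\ell)\,|z|^{2i-2}h.$$
Applying this $m$ times gives both formulas. For Hilbert-valued $g$, sum over coordinates. ∎

Let $u_j$ be the law obtained by drawing $n-j$ contexts from $\mu$, duplicating the first $j$, and shuffling. Thus $u_0=\mu^n$, and each $u_j(\mathbf e)$ is a polynomial in $\mu$ of degree at most $n-j$. Expanding the product in $U_m$ gives $\mu^nU_m=\sum_j(-1)^j\binom mju_j$. By Cauchy–Schwarz and Lemma 1,
$$\Big\|\sum_{j=0}^m(-1)^j\binom mju_j\Big\|_1\le\sqrt{a_m(n)}.\tag{3}$$

### A.2 Proof of Theorem 1

**Proof of conclusion 1.** The minimizer is $\hat f=(\sum_jf_{e_j}+\sqrt k\,\nu)/(k+\sqrt k)$. Given $\mu$, the differences $f_{e_j}-f_\mu$ are independent and centered. Therefore
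$$\mathbb E\|\hat f-f_\mu\|^2=\frac{k\,\mathbb E\|f_e-f_\mu\|^2+k\,\mathbb E\|f_\mu-\nu\|^2}{(k+\sqrt k)^2}=\frac{\mathbb E\|f_e-\nu\|^2}{(1+\sqrt k)^2}.$$
By conditional Jensen, this bounds $\mathbb E\|\hat f-f^{\rm or}\|^2$.

**Proof of conclusion 2.** Take $n=k$ and $g(e)=f_e-f_\mu$. Define
$$p_{\mathbf e}(\mu)=\mu^k(\mathbf e)\big(f_\mu+U^g_m(\mathbf e)\big),$$
with value zero when $\mu^k(\mathbf e)=0$.

Expand the product of the $\kappa$'s. The term without indicators combines with $\mu^k(\mathbf e)f_\mu$ to give $\mu^k(\mathbf e)\,k^{-1}\sum_jf_{e_j}$. Every other term is a multiple of some $f_{e_j}-f_\mu$ by a monomial of degree at most $k-1$. That monomial still contains each $\mu(e_l)$, so it vanishes when $\mu^k(\mathbf e)$ does. Thus $p_{\mathbf e}$ is a polynomial of degree at most $k$ on the whole simplex.

Consequently the learner can compute
$$\hat f=\frac{\mathbb E_\Pi\,p_{\mathbf e}(\mu)}{P_k(\mathbf e)}=f^{\rm or}+\mathbb E[U^g_m\mid\mathbf e].$$
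Its regret is at most $\mathbb E\|U_m^g\|^2$. Now apply Lemma 1 and $\mathbb E\|f_e-f_\mu\|^2\le1$.

**Proof of conclusion 3.**

*Regression functions.* Fix a rational $b>0$. Let $\xi_1,\dots,\xi_M$ be conditionally independent signs whose common success probability has law $\mathrm{Beta}(b/2,b/2)$. Let $\bar\xi$ be their mean. We have $\mathbb E\xi_1\xi_2=1/(b+1)$ and
$$\mathbb E[\bar\xi\mid\xi_1,\dots,\xi_k]=\frac{b+M}{M(b+k)}\sum_{j\le k}\xi_j.$$
It follows that
$$v:=\mathbb E\operatorname{Var}(\bar\xi\mid\xi_1,\dots,\xi_k)=\frac{b(b+M)(M-k)}{M^2(b+1)(b+k)}\ge\Big(1-\frac kM\Big)\frac b{(b+1)(b+k)}.\tag{4}$$

All sign patterns have rational probabilities, so we may realize the $\xi_j$ as functions of a uniform input $X$ on a finite set $\mathcal X$. A client draws a uniform permutation $\sigma$ of $\mathcal X$. Its $j$-th context will have regression function $\xi_j\circ\sigma$.

*Shares.* For a $k$-set $S\subset[M]$, call two permutations $S$-equivalent if they give the same functions $(\xi_j\circ\sigma)_{j\in S}$. The classes are cosets of the group preserving $(\xi_j)_{j\in S}$. By exchangeability their size $Q$ does not depend on $S$. Fix a map $\iota_S$ from permutations to $\mathbb Z_Q$ that is bijective on each class.

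For each $u\in\mathbb Z_Q$ we define a population $\Pi_u$. Independently for each $S$, the client draws $(s_{S,j})_{j\in S}$ uniformly from $\mathbb Z_Q^S$ subject to
$$\sum_{j\in S}s_{S,j}=\iota_S(\sigma)+u.$$
In its $j$-th context, $Y$ is $\xi_j(\sigma X)$ plus independent centered Gaussian noise. The noise variance is a fixed injective encoding, into $[1,2]$, of $j$ and $(s_{S,j})_{S\ni j}$. The client is uniform on these $M$ contexts. The pool consists of all contexts that can arise.

Here $\nu=0$, $\|f_e\|=1$ and $f_\mu=\bar\xi\circ\sigma$. Exchangeability gives $\mathbb E[\xi_j\mid\bar\xi]=\bar\xi$, so $f_\mu$ is invariant on every context of the client.

*The training law does not depend on $u$.* Let $J$ be the set of observed indices, so that $|J|\le k$. For each $S\ne J$ at least one share is missing, so the observed shares of $S$ are uniform and independent of $\sigma$. If $|J|=k$, then $\iota_J(\sigma)$ is uniform given the observed regression functions. The shares of $J$ are then conditionally uniform too. Thus all the $\Pi_u$ have the same $P_k$.

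*Regret.* Suppose $|J|=k$. The data reveal the $J$-class of $\sigma$ and the value $\iota_J(\sigma)+u$. Under $\Pi_u$ they therefore determine a permutation $\sigma_u$, and $f^{\rm or}=\bar\xi\circ\sigma_u$. For fixed data, $\sigma_u$ runs once through the class as $u$ runs through $\mathbb Z_Q$.

For uniform $u$ and fixed $x$, the point $\sigma_ux$ is uniform on the fiber of $(\xi_j)_{j\in J}$ specified by the observed regression functions at $x$. Hence, for every $\hat f$,
$$\frac1Q\sum_u\|\hat f-\bar\xi\circ\sigma_u\|^2\ge v.$$
The joint law of the data and the learner's output does not depend on $u$. So for some $u$ the regret is at least
$$v\Pr(|J|=k)=v\prod_{j=1}^{k-1}(1-j/M).$$
Use (4) and let $b\to\sqrt k$. ∎

**Proof of Corollary 1.** If $k\ll M$, then
$$\prod_{j\le k}(1-j/M)=\exp\big(-(1+o(1))\,k(k+1)/2M\big).$$
This gives the first case and the lower bound in the second.

For the upper bound in the second case, take $m=\lfloor k^2/2M\rfloor$, so that $1\ll m\ll k$. Conclusion 2 reads
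$$k\,\mathrm{Reg}\le\prod_{i=1}^m\frac{2i(2i+M-1)}{(k-2i+1)(k-2i)}=(1+o(1))^m\frac{m!}{m^m}=\exp(-(1+o(1))m).$$

For general $k$ and $M$, take $m=\lfloor\Lambda/100\rfloor$. Each factor is then at most $8m/\Lambda\le0.08$, which gives the uniform upper bound. The uniform lower bound for $k\le M/2$ follows from conclusion 3.

If $k>M/2$, then $\Lambda\ge k/3$. Use two contexts with $f_e\equiv1$ and $f_e\equiv-1$. Give the first one probability $Z/(k+1)$, where $Z\sim\mathrm{Bin}(k+1,\frac12)$ is conditioned to be even in one population and odd in the other. By finite differences, the first $k$ moments of this probability agree. The next ones differ by $\eta=2^{-k}(k+1)!/(k+1)^{k+1}$. On the all-plus sample, which has probability $\rho\le1$, the two oracles differ by $2\eta/\rho$. One of the two regrets is thus at least $\eta^2/\rho\ge\exp(-Ck)$. ∎

### A.3 Proof of Theorem 2

Take $n=k+1$ and $h(\mathbf e)=L(A(e_1,\dots,e_k);e_{k+1})$. Given $\mu$, the bias of $s_i(A)$ is, up to sign, the integral of $h$ against the signed measure in (3). That measure has total mass zero and $0\le h\le1$, which proves the bias bound.

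The scores of different clients are independent, and each lies in an interval of length at most $2^m$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every average score is within $2^m\sqrt{\log(2|\mathcal A|/\delta)/2N}$ of its mean. Comparing $\hat A$ with the best rule incurs each of the two errors twice. ∎

### A.4 Proof of Theorem 3

Put $n=k+r$. For the upper bound we approximate by polynomials of degree at most $k$ in $\mu$, whose means agree under the two populations. We use one approximation when $k$ is at most a constant multiple of $M$, and another when it is larger.

**First approximation.** We claim that
$$\Delta(k,r,M)\le\exp(-m)\qquad\text{whenever }1\le r\le m:=\lfloor\Lambda/10^4\rfloor.\tag{5}$$
Let $s=m+r-1<2m$. Let $\Psi$ be the linear map with $\Psi(w^j)=u_j$ for $0\le j\le s$, and set
$$q(w)=\sum_{i<r}\binom siw^i(1-w)^{s-i}.$$
By the binomial theorem, $1-q$ is divisible by $w^r$. Hence $\Psi(1-q)=\mu^n-\Psi(q)$ has degree at most $n-r=k$ in $\mu$.

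Substituting $w=1-(1-w)$ writes $q$ as a combination of the powers $(1-w)^j$ with $m\le j\le s$. Its absolute coefficients sum to at most $\sum_i\binom si2^i=3^s$. For these $j$, (2) and (3) give
$$\|\Psi((1-w)^j)\|_1\le(16/10^4)^{j/2}\le0.04^m.$$
Thus $\|\Psi(q)\|_1\le0.36^m\le\exp(-m)$ for every client. Averaging over each population proves (5).

**Second approximation.**

**Lemma 2.** Suppose $k^2\ge50nM$, and let $h:[M+1]^n\to[0,1]$. On the simplex over $[M+1]$, the function $\sum_{\mathbf e}h(\mathbf e)\mu^n(\mathbf e)$ is uniformly within $\varepsilon=2\exp(-4k^2/25n)$ of a polynomial of degree at most $k$.

*Proof.* Write $\mu(a)=\psi_a^2$ for a unit vector $\psi\in\mathbb R^{M+1}$. The function equals $\langle\psi^{\otimes n},H\psi^{\otimes n}\rangle$, where $H$ is diagonal with entries $h$.

Identify a symmetric tensor $F$ with the form $\langle F,\psi^{\otimes n}\rangle$. We use three standard facts about spherical harmonics [22].

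- Symmetric $n$-tensors decompose orthogonally into spaces $V_\ell$, for $\ell=n,n-2,\dots$, which restrict on the sphere to the spherical harmonics of degree $\ell$.
- A rotation-invariant kernel that is such a harmonic in each argument is a multiple of $G_\ell(\langle\psi,\psi'\rangle)$. Here $G_\ell$ is the Gegenbauer polynomial normalized by $G_\ell(1)=1$.
- These polynomials satisfy
$$tG_\ell(t)=\frac{\ell+M-1}{2\ell+M-1}G_{\ell+1}(t)+\frac{\ell}{2\ell+M-1}G_{\ell-1}(t).$$

Let $v_\ell(\psi)$ be the projection of $\psi^{\otimes n}$ onto $V_\ell$. On the sphere, its coordinates are harmonics of degree $\ell$. Therefore
$$\langle v_\ell(\psi),v_\ell(\psi')\rangle=w_\ell\, G_\ell(\langle\psi,\psi'\rangle),\qquad w_\ell=\|v_\ell(\psi)\|^2.$$
Summing over $\ell$ gives $t^n=\sum_\ell w_\ell G_\ell(t)$. So $w_\ell=\Pr(K_n=\ell)$, where $(K_j)$ is the chain started at $0$ whose steps $+1$ and $-1$ have the probabilities in the recurrence.

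From state $\ell$, the expected increase of $K_j^2$ is
$$1+\frac{2\ell(M-1)}{2\ell+M-1}\le M.$$
Put $b=\sqrt{nM/2}$ and $Z_j=\sqrt{K_j^2+b^2}$. By concavity, $Z_j$ has drift at most $M/2b$. Given the past, its increment lies in an interval of length $2$. Also $Z_0+nM/2b=\sqrt{2nM}\le k/5$. The Azuma–Hoeffding inequality gives
$$\sum_{\ell>k}w_\ell\le\Pr(Z_n>k)\le\exp(-8k^2/25n).$$

Let $v=\sum_{\ell\le k}v_\ell$. Since $\|H\|\le1$ and $\|v\|\le1$, the quantity $\langle v,Hv\rangle$ approximates the target within $2\|\psi^{\otimes n}-v\|\le\varepsilon$. On the sphere it is a polynomial of degree at most $2k$ in $\psi$. Average it over all sign changes of the coordinates. The target is unchanged, and the result is a polynomial of degree at most $k$ in the $\psi_a^2$. ∎

We now pass to an arbitrary pool. Fix $h:\mathcal E^n\to[0,1]$. For $S\subset\mathcal E$ with $1\le|S|\le M$, let $F_S$ be the sum of $h(\mathbf e)\mu^n(\mathbf e)$ over the sequences whose set of entries is exactly $S$. It depends only on $y=\mu|_S$, and it vanishes if any coordinate of $y$ is zero.

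Merge all contexts outside $S$ into one symbol. Lemma 2 gives a polynomial $p_S(y)$ of degree at most $k$ that is within $\varepsilon$ of $F_S$ on $\{y\ge0,\ \sum_ay_a\le1\}$. Define
$$\tilde p_S(y)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,p_S(y\mathbf 1_{S'}).$$
This polynomial also vanishes if any coordinate of $y$ is zero. The same operation leaves $F_S$ unchanged, so $|\tilde p_S-F_S|\le2^{|S|}\varepsilon$.

For a given client, only subsets of its support contribute. Thus $\sum_S\tilde p_S$ is within $3^M\varepsilon$ of $\sum_{\mathbf e}h(\mathbf e)\mu^n(\mathbf e)$, and
$$\Delta(k,r,M)\le2\cdot3^M\varepsilon\le4\exp(-k^2/8n)\qquad\text{whenever }k^2\ge50nM.\tag{6}$$

**Proof of conclusion 1.** Let $r\le10^{-7}k^2/M$. If $k<100M$, then $\Lambda\ge k^2/(101M)$, so (5) applies. If $k\ge100M$, then $nM\le k^2/50$, so (6) applies.

**Proof of conclusion 2 for $k\le M/2$.** Use the populations of Section 5. Any $k+1$ distinct contexts determine $u$. The expected number of repeated draws before the $(k+1)$-th distinct context appears is
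$$\sum_{j=1}^k\frac j{M-j}\le\frac{k(k+1)}M.$$
By Markov's inequality, $k+r$ draws fail to determine $u$ with probability at most $k(k+1)/(Mr)$.

**Proof of conclusion 2 for $k>M/2$.** Put $B=\lfloor M/2\rfloor$, $t=\lceil B/20\rceil$ and $d=\lfloor k/t\rfloor+1$. Then $td>k$ and $d\le2k/t$.

We first choose a code by the Gilbert–Varshamov argument. A Hamming ball of radius $t-1$ in $\mathbb F_2^B$ has size $V\le2^{0.29B}$. Take a maximal linear code with no nonzero word of weight less than $t$. By maximality, the balls around its words cover $\mathbb F_2^B$, so its dual $\mathcal C_0$ has at most $V$ words. Since $V^2<2^B$, some coset $\mathcal C_1$ of $\mathcal C_0$ is at distance at least $t$ from $\mathcal C_0$. For a uniform word of either coset, any $t-1$ coordinates are uniform.

Under $\Pi_u$, draw $x$ uniformly from $\mathcal C_u$. For each $l\in[B]$, independently draw $Z_l\sim\mathrm{Bin}(d,\frac12)$ conditioned to have parity $x_l$. On a pool indexed by $[B]\times\{0,1\}$, set
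$$\mu(l,1)=\frac{Z_l}{dB},\qquad\mu(l,0)=\frac{d-Z_l}{dB}.$$
Moments of $Z_l$ of order less than $d$ do not depend on $x_l$. A monomial of total degree at most $k$ in the $Z_l$ has at most $t-1$ exponents of size $d$ or more. Its conditional mean therefore depends on at most $t-1$ coordinates of $x$. Hence the two populations have the same $P_k$.

Given $n$ draws, estimate $Z_l$ by rounding $dB$ times the empirical frequency of $(l,1)$. By Chebyshev's inequality, this fails with probability at most $4d^2B/n$. If fewer than $t/2$ estimates fail, the coset nearest to the estimated parities is $\mathcal C_u$. By Markov's inequality, the probability of misidentifying $u$ is at most
$$\frac{8d^2B^2}{nt}\le\frac{32k^2B^2}{nt^3}\le\frac{Ck^2}{Mr}.$$
The total variation distance is at least one minus twice this quantity. ∎

### A.5 Proof of Theorem 4

**The case $k\gg M^{3/4}$.** Let $m=\lfloor\Lambda/10^4\rfloor$ and $d=\lfloor m/2\rfloor$, so that $d\gg\sqrt M$. Let $z$ be the $\mu$-mass of the contexts on which $A(e_1,\dots,e_k)$ is invariant. Then $z\in[0,1-1/M]\cup\{1\}$ and $I_A=\Pr(z=1)$.

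The moment $\mathbb Ez^j$ is the probability of invariance on $j$ test contexts. By (5), for $j\le m$ it differs between the two populations by at most $\exp(-m)$.

Put $\rho=M/(M-1)\le2$ and $p(z)=T_d(\rho z)/T_d(\rho)$, where $T_d$ is the Chebyshev polynomial. Then $p(1)=1$, and $|p|\le2(1+M^{-1/2})^{-d}$ on $[0,1-1/M]$. The absolute coefficients of $T_d$ sum to at most $(1+\sqrt2)^d$, so those of $p$ sum to at most $5^d$. Therefore
$$\Gamma(k,M)\le4(1+M^{-1/2})^{-d}+5^d\exp(-m)\longrightarrow0.$$

**The case $k\ll M^{3/4}$.** Choose an integer $d\ge1$ with $k^2/M\ll d\ll\sqrt M$, and put $R=\lfloor(M-k)/d^2\rfloor$. Then $R\to\infty$.

*Two laws with matching moments.* On the $d+2$ nodes $0,1,R,4R,\dots,Rd^2$, take the divided-difference weights $\omega_x=1/\prod_{y\ne x}(x-y)$. They annihilate polynomials of degree at most $d$. The weights $\omega_0$ and $\omega_1$ have opposite signs, and
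$$\Big|\frac{\omega_{Rj^2}}{\omega_0}\Big|=\frac{2(d!)^2}{(Rj^2-1)(d-j)!\,(d+j)!}\le\frac4{Rj^2}.$$
Normalizing the two sign classes gives laws $\rho_0,\rho_1$ on $\{0,\dots,M-k\}$ with the same first $d$ moments. They satisfy $\rho_0(0)\ge1-7/R$ and $\rho_1(0)=0$.

*Populations.* Under $\Pi_u$, the client does the following independently for each nonempty $S\subset[M]$ with $k-d\le|S|\le k$.

1. It draws a size from $\rho_u$, and then a uniform subset $B_S\subset[M]\setminus S$ of that size.
2. For each $j\notin S$, it splits the bit $\mathbf 1[j\in B_S]$ into uniform additive shares over $\mathbb F_2$, one for each member of $S\cup\{j\}$.

Let $\tau_j$ list $j$ and all its shares. In context $j$, the label $Y$ is a fair bit and $X=(\tau_j,Y)$. The client is uniform on these $M$ contexts.

A training sample with index set $J$ reveals the bit for $(S,j)$ only if $S\cup\{j\}\subseteq J$. Otherwise the observed shares of that bit are independent and uniform. So at most $d$ bits are revealed for each $S$. Given $|B_S|$, the probability of any pattern on these bits is a polynomial of degree at most $d$ in $|B_S|$. Thus the two populations have the same $P_k$.

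*The rule.* Suppose $|J|\ge k-d$. On input $(\tau_j,y)$, the predictor outputs $y$ if $j\in J$. Otherwise it combines $\tau_j$ with the training shares to recover $\mathbf 1[j\in B_J]$, and outputs $y\oplus\mathbf 1[j\in B_J]$. This predictor is invariant on all contexts of the client exactly when $B_J$ is empty. If $|J|<k-d$, the rule is arbitrary.

The expected number of repeated training draws is at most $k^2/2M$, so $\Pr(|J|<k-d)\le k^2/(2Md)$. Consequently
$$I_A(\Pi_0)-I_A(\Pi_1)\ge1-\frac7R-\frac{k^2}{Md}\longrightarrow1.\qquad∎$$
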